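\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed,section]{algorithm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the $O(\log k\log^2 n)$ Competitive Ratio\\ for the Randomized $k$-Server Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the known theorem that, for $k\ge2$, the $k$-server problem on any $n$-point metric space has an $O(\log k\log^2 n)$-competitive randomized algorithm against an oblivious adversary. Apart from textbook facts, the proof uses only the tree embedding of Fakcharoenphol, Rao and Talwar.
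\end{abstract}

\section{Introduction}

In the $k$-server problem, requests arrive one by one at points of a metric space. One of $k$ servers must visit each request before the next is revealed, and the total distance travelled is to be kept small. Manasse, McGeoch and Sleator \cite{MMS} posed the problem and showed that no deterministic algorithm has ratio below $k$ on a space with more than $k$ points. Koutsoupias and Papadimitriou \cite{KP} proved the upper bound $2k-1$, and a recent preprint of Coester, Koutsoupias and Zbysi\'nski \cite{CKZ} obtains $k$.

Randomized algorithms do much better. The ratio is $\Theta(\log k)$ for paging \cite{FKLM} and for weighted paging \cite{BBN}. For general $n$-point spaces, Bansal, Buchbinder, M\k{a}dry and Naor \cite{BBMN} gave the first polylogarithmic bound, $O(\log^2k\log^3n\log\log n)$. In 2015 Chen \cite{Chen} stated the bound $O(\log k\log^2n)$, with a primal-dual argument. Bubeck, Cohen, Lee, Lee and M\k{a}dry \cite{BCLLM} used continuous-time mirror descent to obtain fractional algorithms of ratio $O(D\log k)$ on trees of depth $D$ and $O(\log^2k)$ on hierarchically well-separated trees (HSTs). Buchbinder, Gupta, Molinaro and Naor \cite{BGMN} reached the same bounds by Bregman projections. In 2026 a preprint of OpenAI \cite{OAI} established $O(\log^2k)$ on every metric space, which matches the worst-case lower bound of Bubeck, Coester and Rabani \cite{BCR}.

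Chen's bound follows from each of \cite{BCLLM,BGMN,OAI}, and the simplest derivation we know of is the one through \cite{BGMN}. It projects onto a polytope with exponentially many constraints. It then proves structural properties of the projection, such as conservation of mass, and compares the Lagrange multipliers of consecutive levels. Finally it imports three reductions from \cite{BBMN,BCLLM}: one lowers the depth of the tree, one removes an extra half server, and one rounds the fractional solution. The stronger theorem of \cite{OAI} devotes three sections to its fractional algorithm on trees. It works with a known distribution of requests and obtains an online algorithm by minimax and compactness.

The purpose of this paper is to prove the bound $O(\log k\log^2n)$, for $k\ge 2$ and an oblivious adversary, without this machinery (Theorem~\ref{thm:main}). There are three steps. First, we show that arbitrary finite sets in a box $[1,L]^I$ can be chased in a weighted $\ell_1$ norm with ratio $\eps^{-1}\ln(2L)$, if it suffices to come within a factor about $1+\eps$ of their convex hulls in each coordinate. The algorithm is one unconstrained convex minimization per request, and its analysis does not involve trees. Second, an explicit formula turns the chasing point into a fractional solution with $k+\frac12$ servers on an HST. Third, one exchange argument rounds this solution, and conditioning on an event of probability $\frac12$ removes the half server. The embedding of \cite{FRT} then gives the theorem.

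Many of the ingredients come from earlier work. The coordinates indexed by a node and a rank, the entropy potential and the extra half server are from \cite{BCLLM}, and solving one convex program per request follows \cite{BGMN}. The second step is a much reduced form of the tree allocation of \cite{OAI}. That paper reads the coordinates as probabilities for a hidden configuration, proves that convex functions of them are superadditive, steepens these functions down the tree to leave room for approximate values, and lets a dominant child take the remainder. Heavy children also appear in the depth reduction of \cite{BBMN}. The first step is related to the chasing of packing and covering constraints with $1+\eps$ slack by Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS}. Coester and Cosson \cite{CC} also place the movement cost in the objective of an update rule. Our rounding lemma is a version of the one in \cite{BBMN} and uses the same kind of exchange.

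Our main contribution is the update rule of Lemma~\ref{lem:step}. The value of its objective bounds the movement, and its optimality condition supplies the distribution over configurations that the second step needs. We also shorten the rounding proof by penalizing violations of additivity in a linear program. No result of the papers above is assumed, except the embedding. We make no claim about running time.

\section{Preliminaries}

Fix a metric space $(M,d)$ with $n\ge2$ points, and let $k\ge2$. A \emph{configuration} is a multiset of $k$ points. The distance $d(C,C')$ between two configurations is the least cost of a perfect matching between them. An algorithm starts at a given configuration $C_0$. On the request $r_t$ it chooses a configuration $C_t\ni r_t$ and pays $d(C_{t-1},C_t)$. As usual, postponing moves turns this into an algorithm that moves at most one server per request and costs no more. We write $\OPT$ for the least cost of serving the sequence offline from $C_0$, and $y^+=\max(y,0)$.

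\begin{definition}
A randomized online algorithm is \emph{$\gamma$-competitive} if its expected cost is at most $\gamma\cdot\OPT$ on every finite request sequence that is fixed in advance.
\end{definition}

The usual definition also allows an additive constant, which we shall not need.

\begin{definition}
An \emph{HST} is a finite rooted tree $T$ with node set $V$, root $o$ and weights $w_v>0$, such that $w_c=w_v/2$ for every $c$ in the set $\ch(v)$ of children of $v$. A node may have a single child. The edge from $v\neq o$ to its parent has length $w_v$, and $d_T$ is the path metric on the leaves.
\end{definition}

\begin{lemma}[Fakcharoenphol, Rao and Talwar \cite{FRT}]\label{lem:frt}
For every $n$-point metric space $(M,d)$ there is a random HST $T$ with leaf set $M$ such that, for all $p,q\in M$, we have $d_T(p,q)\ge d(p,q)$ always and $\E\,d_T(p,q)\le O(\log n)\,d(p,q)$.
\end{lemma}

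\begin{definition}
A \emph{measure} on an HST is a vector $z\in[0,\infty)^V$ with $z_v=\sum_{c\in\ch(v)}z_c$ at every internal node $v$. Its \emph{mass} is $z_o$. For any $z\in\mathbb R^V$ we put $\|z\|=\sum_{v\in V}w_v|z_v|$.
\end{definition}

Let $N_v(C)$ be the number of servers of $C$ in the subtree of $v$. The map $C\mapsto N(C)$ identifies the configurations with the integer measures of mass $k$, and
\begin{equation}\label{eq:tree}
d_T(C,C')=\|N(C)-N(C')\|.
\end{equation}
Indeed, at least $|N_v(C)-N_v(C')|$ servers must cross the edge above $v$, and matching greedily from the leaves upward attains all these bounds.

\section{An $\eps^{-1}\ln(2L)$-competitive Algorithm for Chasing Sets with Multiplicative Slack}

In this section $I$ is any finite index set with weights $w_i>0$, and $\|a\|=\sum_iw_i|a_i|$. Fix $L\ge1$ and $0<\eps\le\frac12$, and put $\rho=1/(1-\eps)$, so that $1+\eps\le\rho\le2$. Two positive vectors $a,x$ are \emph{close} if $x_i/\rho\le a_i\le\rho x_i$ for all $i$. Our potential is the weighted relative entropy
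\[
\Phi(b,a)=\sum_{i\in I}w_i\Bigl(b_i\ln\frac{b_i}{a_i}-b_i+a_i\Bigr),\qquad a,b\in(0,\infty)^I .
\]
Every term is nonnegative, $\Phi(a,a)=0$, and
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial a_i}=w_i\Bigl(1-\frac{b_i}{a_i}\Bigr),\qquad
\frac{\partial\Phi}{\partial b_i}=w_i\ln\frac{b_i}{a_i}.
\end{equation}

The algorithm is at a point $a$ and learns that the adversary lies in a set $K$. It makes the move whose drop in potential most exceeds $\eps$ times its length, for the worst position of the adversary in $K$.

\begin{lemma}\label{lem:step}
Let $a\in(0,\infty)^I$, and let $K\subseteq[1,L]^I$ be finite and nonempty. The function
\[
F_{a,K}(y)=\eps\|y-a\|+\max_{b\in K}\bigl(\Phi(b,y)-\Phi(b,a)\bigr)
\]
has a unique minimizer $a'$ on $(0,\infty)^I$. Moreover:
\begin{enumerate}
\item[(a)] $\eps\|a'-a\|\le\Phi(b,a)-\Phi(b,a')$ for every $b\in K$;
\item[(b)] $a'$ is close to some $x\in\conv K$.
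\end{enumerate}
\end{lemma}

\begin{proof}
The function is continuous and strictly convex, and it tends to infinity when any coordinate tends to $0$ or $\infty$. So it has a unique minimizer $a'$. Part (a) is the inequality $F_{a,K}(a')\le F_{a,K}(a)=0$.

For (b), note that $0$ is a subgradient at $a'$. Subdifferentials of finite convex functions add, and every subgradient of a maximum of finitely many differentiable convex functions is a convex combination of their gradients \cite[Chapter~D]{HL}. By \eqref{eq:grad}, the gradient of $\Phi(b,\cdot)$ is affine in $b$. Hence there are $x\in\conv K$ and $\theta\in[-1,1]^I$ with
\[
0=\eps w_i\theta_i+w_i\bigl(1-x_i/a'_i\bigr)\qquad\text{for all }i\in I.
\]
Thus $1/\rho=1-\eps\le x_i/a_i'\le1+\eps\le\rho$.
\end{proof}

Repeating this step gives Algorithm~\ref{alg:chase}.

\begin{algorithm}[ht]
\caption{Chasing sets with multiplicative slack.}\label{alg:chase}
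\begin{algorithmic}[1]
\STATE Start at a given point $a^0\in[1,L]^I$.
\STATE When a finite nonempty set $K_t\subseteq[1,L]^I$ arrives, move to the minimizer $a^t$ of $F_{a^{t-1},K_t}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:chase}
In Algorithm~\ref{alg:chase}, each $a^t$ with $t\ge1$ is close to a point of $\conv K_t$. For every finite sequence $b^0,b^1,\dots$ with $b^0=a^0$ and $b^t\in K_t$ for $t\ge1$,
\[
\sum_t\|a^t-a^{t-1}\|\le\frac{\ln(2L)}{\eps}\sum_t\|b^t-b^{t-1}\|.
\]
\end{theorem}

The proofs of this theorem and of the claims left unproved in the next section are in the Appendix.

\section{An $O(\log k\log n)$-competitive Algorithm for the $k$-Server Problem on an HST}

Let $T$ be an HST with $n\ge2$ leaves. At each internal node, fix a child with the largest number of leaves in its subtree and call it \emph{heavy}. The other children are \emph{light}, and the root is neither. Let $j(v)$ be the number of light nodes on the path from the root to $v$, including $v$. A light node has at most half as many leaves as its parent, so $j(v)\le\ell:=\lfloor\log_2n\rfloor$.

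We apply Section~3 with
\[
I=V\times\{1,\dots,k\},\qquad w_{(v,i)}=w_v,\qquad L=4k+2,\qquad \eps=\frac1{4\ell}.
\]
Bernoulli's inequality gives $\rho^{2\ell}\le1/(1-2\ell\eps)=2$. Encode a configuration $C$ by the vector $b(C)\in[1,L]^I$ with
\[
b(C)_{v,i}=\begin{cases}1&\text{if }N_v(C)\ge i,\\ L&\text{otherwise.}\end{cases}
\]
By \eqref{eq:tree},
\begin{equation}\label{eq:iso}
\|b(C)-b(C')\|=(4k+1)\,d_T(C,C').
\end{equation}

A convex combination of such vectors has the form $x=\E\,b(C)$ for a random configuration $C$. The next lemma derives from $x$ a family of server counts, one for each value of $j$. Part (a) is the single-hinge case of the superadditivity lemma of \cite{OAI}.

\begin{lemma}\label{lem:G}
Let $C$ be a random configuration and $x=\E\,b(C)$. For $0\le j\le\ell$ and $v\in V$ put
\[
G_j(v)=\frac1{4k}\sum_{i=1}^k\bigl(L-\rho^{2j}x_{v,i}\bigr)^+ .
\]
Then $0\le G_j(v)\le k+\frac12$, and:
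\begin{enumerate}
\item[(a)] $G_j(v)\ge\sum_{c\in\ch(v)}G_j(c)$ for every internal node $v$;
\item[(b)] if $m$ is a nonnegative integer and $N_v(C)\ge m$ almost surely, then $G_j(v)\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each summand lies in $[0,L]$, and $L/4=k+\frac12$. In (b) we have $x_{v,i}=1$ for $i\le m$, so each of the first $m$ summands is at least $L-2=4k$.

For (a), write $N_v=N_v(C)$. Since $x_{v,i}=L-(L-1)\Pr[N_v\ge i]$, we have
\[
L-\rho^{2j}x_{v,i}=\alpha\Pr[N_v\ge i]-\beta,\qquad\text{where }\alpha=\rho^{2j}(L-1)\ge0,\quad\beta=(\rho^{2j}-1)L\ge0 .
\]
The numbers $\alpha\Pr[N_v\ge i]-\beta$ are nonincreasing in $i$ and nonpositive for $i>k$. The sum of their positive parts is therefore their largest partial sum:
\[
4k\,G_j(v)=\max_{m\in\mathbb Z_{\ge0}}\bigl(\alpha\,\E\min(N_v,m)-\beta m\bigr).
\]
Take a maximizer $m_c$ for each child $c$, and use $m=\sum_cm_c$ for $v$. The claim follows from $\min(N_v,m)\ge\sum_c\min(N_c,m_c)$.
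\end{proof}

The counts $G_j(v)$ cannot be used directly, because we control the movement of $a^t$ and not that of $x$. But $a^t$ is close to $x$. So a light node $v$ can compute from $a^t$ a value between $G_{j(v)}(v)$ and $G_{j(v)-1}(v)$, and by (a) this leaves enough for its heavy sibling. This is Algorithm~\ref{alg:frac}.

\begin{algorithm}[ht]
\caption{A fractional algorithm with $k+\frac12$ servers on an HST.}\label{alg:frac}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:chase} with $a^0=b(C_0)$ and $K_t=\{b(C):r_t\in C\}$.
\STATE At each time $t\ge0$, set $z^t_o=k+\frac12$.
\STATE For each light node $v$, set $z^t_v=\frac1{4k}\sum_{i=1}^k\bigl(L-\rho^{2j(v)-1}a^t_{v,i}\bigr)^+$.
\STATE From the root down, for each heavy node $h$ with parent $u$, set $z^t_h=z^t_u-\sum_{c\in\ch(u)\setminus\{h\}}z^t_c$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
Every $z^t$ is a measure of mass $k+\frac12$. Moreover $z^0_v\ge N_v(C_0)$ for all $v$, and $z^t_{r_t}\ge1$ for all $t\ge1$.
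\end{lemma}

\begin{theorem}\label{thm:frac}
Algorithm~\ref{alg:frac} satisfies $\sum_t\|z^t-z^{t-1}\|\le40\,\ell\ln(8k+4)\cdot\OPT$, where $\OPT$ is the optimal cost with $k$ servers on $T$.
\end{theorem}

It remains to round. A random vector $X$ \emph{rounds} $z$ if $X_v\in\{\lfloor z_v\rfloor,\lceil z_v\rceil\}$ and $\E X_v=z_v$ for every node $v$.

\begin{lemma}\label{lem:round}
Let $z,z'$ be measures of equal mass on an HST, and let $X$ be a random integer measure that rounds $z$. Then $X$ can be coupled with a random integer measure $Y$ that rounds $z'$, so that $Y_o=X_o$ and $\E\|X-Y\|\le7\|z-z'\|$.
\end{lemma}

Applied at every step, the lemma gives a process that has $k$ servers forever or $k+1$ servers forever, each with probability $\frac12$. We keep the first case.

\begin{theorem}\label{thm:hst}
On every HST with $n\ge2$ leaves, the $k$-server problem has a randomized algorithm with competitive ratio $560\lfloor\log_2n\rfloor\ln(8k+4)$.
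\end{theorem}

Together with Lemma~\ref{lem:frt}, this gives the main theorem.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and every metric space with $n\ge2$ points, the $k$-server problem has an $O(\log k\log^2n)$-competitive randomized algorithm against an oblivious adversary.
\end{theorem}

\begin{proof}
Draw $T$ as in Lemma~\ref{lem:frt} and run the algorithm of Theorem~\ref{thm:hst} on it. Since $d\le d_T$, the expected cost given $T$ is at most $O(\log k\log n)\,\OPT_T$, where $\OPT_T$ is the optimum for $d_T$. An optimal schedule for $d$ does not depend on $T$. Measuring its moves in $d_T$ shows that $\E\,\OPT_T\le O(\log n)\,\OPT$.
\end{proof}

\section{Conclusion}

We have derived the ratio $O(\log k\log^2n)$ on $n$-point metric spaces from a chasing theorem that does not mention servers. The factor $\log k$ comes from the range $[1,4k+2]$ of the coordinates. One factor $\log n$ comes from sharing a constant amount of slack among the light nodes of a path, and the other comes from the embedding. The argument does not recover the sharper bounds of \cite{BCLLM,BGMN,OAI}.

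\section*{Appendix}

\subsection*{Proof of the claim in Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:chase}]
The first assertion is Lemma~\ref{lem:step}(b). Since $\rho\le2$, it implies that $a^t\in[\frac12,2L]^I$ for all $t\ge0$. By \eqref{eq:grad}, the function $\Phi(\cdot,a^t)$ is then $\ln(2L)$-Lipschitz on $[1,L]^I$ for the norm $\|\cdot\|$. With Lemma~\ref{lem:step}(a) we obtain
\begin{align*}
\eps\|a^t-a^{t-1}\|&\le\Phi(b^t,a^{t-1})-\Phi(b^t,a^t)\\
&\le\Phi(b^{t-1},a^{t-1})-\Phi(b^t,a^t)+\ln(2L)\,\|b^t-b^{t-1}\|.
\end{align*}
Sum over $t$, and use $\Phi(b^0,a^0)=0$ and $\Phi\ge0$.
\end{proof}

\subsection*{Proofs of the claims in Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Fix $t$ and write $z=z^t$. The point $a^t$ is close to $x=\E\,b(C)$ for some random configuration $C$. For $t=0$ we take $C=C_0$, and for $t\ge1$ Theorem~\ref{thm:chase} provides a $C$ that always contains $r_t$. Define $G_j$ from this $x$. For a light node $v$ with $j(v)=j$, closeness gives $\rho^{2j-2}x_{v,i}\le\rho^{2j-1}a^t_{v,i}\le\rho^{2j}x_{v,i}$, and hence
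\begin{equation}\label{eq:sandwich}
G_j(v)\le z_v\le G_{j-1}(v).
\end{equation}

We show by induction from the root that $z_v\ge G_{j(v)}(v)$ for every $v$. For the root this holds because $G_0(o)\le k+\frac12$, and for light nodes it is part of \eqref{eq:sandwich}. Let $h$ be the heavy child of $u$, and put $j=j(h)=j(u)$. Every other child $c$ of $u$ has $j(c)=j+1$, so $z_c\le G_j(c)$ by \eqref{eq:sandwich}. Lemma~\ref{lem:G}(a) now gives
\[
z_h\ge G_j(u)-\sum_{c\in\ch(u)\setminus\{h\}}G_j(c)\ge G_j(h).
\]

In particular $z\ge0$. Additivity holds by construction, so $z$ is a measure. The two lower bounds follow from Lemma~\ref{lem:G}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Let $\Delta$ denote the change in one step, and put $\Lambda=\sum_{v\text{ light}}w_v|\Delta z_v|$. Since $\rho^{2j(v)-1}\le2$, line 3 of the algorithm gives $\Lambda\le\|\Delta a\|/(2k)$. For the heavy child $h$ of $u$, line 4 gives
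\[
w_h|\Delta z_h|\le\tfrac12w_u|\Delta z_u|+\sum_{c\in\ch(u)\setminus\{h\}}w_c|\Delta z_c|.
\]
Summing over $u$, we see that the heavy nodes contribute at most $\frac12\|\Delta z\|+\Lambda$ to $\|\Delta z\|$. The root contributes nothing. Thus $\|\Delta z\|\le\frac12\|\Delta z\|+2\Lambda$, and so $\|\Delta z\|\le4\Lambda\le\frac2k\|\Delta a\|$.

Apply Theorem~\ref{thm:chase} to the encodings of the configurations of an optimal schedule. By \eqref{eq:iso},
\[
\sum_t\|z^t-z^{t-1}\|\le\frac2k\cdot4\ell\ln(2L)\cdot(4k+1)\,\OPT\le40\,\ell\ln(8k+4)\cdot\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Consider all joint laws of $(X,Y)$ in which $X$ has its given law, $Y$ rounds $z'$, and $Y_o=X_o$. We do not require $Y$ to be a measure. There are finitely many possible outcomes, so these laws form a polytope. For an internal node $v$ put $\delta_v(Y)=Y_v-\sum_{c\in\ch(v)}Y_c$, and define the linear objective
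\[
\Psi=\E\|X-Y\|+2\sum_{v\text{ internal}}w_v\,\E|\delta_v(Y)|.
\]

\emph{Some law has $\Psi\le7\|z-z'\|$.} Let $U$ be uniform on $[0,1)$. The pair $(\lfloor z_v+U\rfloor,\lfloor z'_v+U\rfloor)$ has the marginals required of $(X_v,Y_v)$, and the expected absolute difference of its entries is $|z_v-z'_v|$. Given $X$, draw each $Y_v$ from its conditional law given $X_v$ in this pair. Then $Y_o=X_o$ and $\E\|X-Y\|=\|z-z'\|$. Since $X$ is a measure,
\[
w_v|\delta_v(Y)|\le w_v|Y_v-X_v|+2\sum_{c\in\ch(v)}w_c|Y_c-X_c|.
\]
The sum of these bounds over $v$ is at most $3\|X-Y\|$, so $\Psi\le7\|z-z'\|$.

\emph{Under a law that minimizes $\Psi$, the vector $Y$ is almost surely a measure.} Suppose that some $\delta_v(Y)$ is not almost surely zero. Its mean is $\delta_v(z')=0$. So there are outcomes $(\xi,y)$ and $(\tilde\xi,\tilde y)$, each of probability at least some $\eta>0$, with $\delta_v(y)\le-1$ and $\delta_v(\tilde y)\ge1$. Two values of the same coordinate differ by at most $1$, and therefore
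\[
\sum_{c\in\ch(v)}y_c\ \ge\ y_v+1\ \ge\ \tilde y_v\ >\ \sum_{c\in\ch(v)}\tilde y_c .
\]
Hence $y_c=\tilde y_c+1$ for some child $c$. Let $e_c$ be the unit vector at $c$. Move probability $\eta$ from $(\xi,y)$ to $(\xi,y-e_c)$, and from $(\tilde\xi,\tilde y)$ to $(\tilde\xi,\tilde y+e_c)$. This preserves the law of $X$, the law of each coordinate of $Y$, and the equality $Y_o=X_o$.

In each of the two moves, $|\delta_v|$ falls by $1$ and $\|X-Y\|$ rises by at most $w_c$. If $c$ is internal, then $|\delta_c|$ rises by at most $1$. No other term changes. So $\Psi$ changes by at most $2\eta(-2w_v+w_c+2w_c)=-2\eta w_c<0$, a contradiction.

A minimizing law thus has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hst}]
By Lemma~\ref{lem:feasible}, $z^0-N(C_0)$ is a measure of mass $\frac12$. Let $X^0=N(C_0)$ with probability $\frac12$. For each leaf $p$, with probability $z^0_p-N_p(C_0)$, let $X^0$ be $N(C_0)$ with one more server at $p$. Then $X^0$ is an integer measure that rounds $z^0$.

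For $t\ge1$, apply Lemma~\ref{lem:round} to $z^{t-1}$, $z^t$ and the law of $X^{t-1}$, choosing the coupling by a fixed rule. Draw $X^t$ from the conditional law of $Y$ given $X=X^{t-1}$. This defines a Markov chain whose transition probabilities at time $t$ depend only on $r_1,\dots,r_t$. Each $X^t$ is an integer measure that rounds $z^t$. Almost surely $X^t_o=X^0_o$ and $X^t_{r_t}\ge\lfloor z^t_{r_t}\rfloor\ge1$.

The algorithm runs this chain from the state $N(C_0)$. Its trajectory has the law of $(X^t)$ conditioned on the event $X^0=N(C_0)$. It therefore always has exactly $k$ servers and serves every request. The event has probability $\frac12$, so by \eqref{eq:tree} and Theorem~\ref{thm:frac} the expected cost is at most
\[
2\sum_t\E\|X^t-X^{t-1}\|\le14\sum_t\|z^t-z^{t-1}\|\le560\,\ell\ln(8k+4)\cdot\OPT.\qedhere
\]
\end{proof}

\end{document}
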